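\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\title{How Much Can the Norm Improve\\ a Generalized Sign Test in High Dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized sign test divides each observation by a norm and sums the inner products of the resulting vectors. We study how much power the choice of norm can provide in the one-sample problem. The $n$ observations are Gaussian, $t$, or a similar normal scale mixture in $\BR^p$, with scatter eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and location $\mu\sim N(0,\rho^2I/p)$. Writing $F_k^2=\sum_{j\ge k}\lambda_j^2$, we prove that every nonrandom norm gives trivial power when $n\rho^2$ is of smaller order than
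\[
\min\bigl\{F_1/\log^2(e\min\{n,F_1/F_2\}),\ p\lambda_p\bigr\}.
\]
No relation between $n$ and $p$ is needed. Ellipsoidal norms attain this boundary against local alternatives when $p\to\infty$ and $F_1=O(\lambda_1+p\lambda_p)$. For $k\ge2$ equal spikes of order strictly between $\sqrt p$ and $p$ over a unit bulk, we find the exact limit of the largest direction-averaged efficacy of a norm. For two spikes it is $\pi$ times that of the Euclidean norm. Finally, for Gaussian data with one to four known spikes of size $p$ and $n\gg p^{3/8}$, we combine a norm with a polynomial kernel to pass the boundary by a power of $p$. With one spike this test has the optimal rate among all tests.
\end{abstract}

\section{Introduction}

When the dimension $p$ is large, a standard way to test whether observations $X_1,\dots,X_n\in\BR^p$ are centered at zero is to add up their pairwise inner products. Such tests lose power when the data have heavy tails, and also when a few directions carry much of the variance. Dividing each observation by its Euclidean length addresses the first problem.

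Majumdar and Chatterjee \cite{MC} proposed dividing by a general scaling function $D$, chiefly a norm, so that the test can respond to the geometry of the data. Up to centering and scaling, their statistics are
\begin{equation}\label{eq:T}
T=\sum_{i\ne j}S_i^TS_j,\qquad T_K=\sum_{i\ne j}K(S_i,S_j),\qquad S_i=X_i/D(X_i),
\end{equation}
where $K$ is a kernel. In their simulations with a spiked covariance, the $\ell_\infty$ norm does best against a dense alternative and the $\ell_1$ norm against a sparse one. These are three of infinitely many choices. We ask what the best norm could achieve if it were designed with full knowledge of the covariance.

\paragraph{Related work}
Let $\Sigma$ be the covariance matrix and $\mu$ the mean. The untransformed statistic of Chen and Qin \cite{CQ} detects $\mu$ when $n|\mu|^2\gg\|\Sigma\|_F$. This order is minimax for Gaussian data when $\mu$ may point in the worst direction \cite{BF}. For typical directions it can be far from optimal, and tests that remove the leading principal components do much better \cite{AY}. Wang \cite{PW} recently found the maximin power of tests based on a nonnegative quadratic form in the sample mean difference under spiked covariances. Generalized sign statistics lie outside that class, since each observation receives its own nonlinear weight. They also differ from norms of the sample mean, whose efficiencies were compared by Pinelis \cite{Pin}.

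The Euclidean sign test is due to Wang, Peng and Li \cite{WPL}. Zhao and Feng \cite{ZF} give its null distribution under strong correlation. The optimality result closest to ours is that of Feng, Liu and Ma \cite{FLM}; see also \cite[Section 2.6.4]{Feng}. They find the best weight among functions of a Euclidean radius, under conditions that exclude dominant spikes. We know of no earlier detection boundary for the class of all norms under a general covariance.

\paragraph{Our contributions}
We consider normal scale mixtures and average the power over the direction of $\mu$. Let $\lambda_1$ and $\lambda_p$ be the largest and smallest eigenvalues of $\Sigma$.
\begin{itemize}[leftmargin=*]
\item We give a lower bound for $T$ that holds for all nonrandom norms, all $\Sigma$ and any growth of $p$ (Theorem~\ref{thm:lower}). It is attained against local alternatives when $p\to\infty$ and $\|\Sigma\|_F=O(\lambda_1+p\lambda_p)$ (Theorem~\ref{thm:upper}). In the common case $\|\Sigma\|_F=O(p\lambda_p)$, the best norm improves on the order $\|\Sigma\|_F$ by at most a squared logarithm, and only if a \emph{single} eigenvalue dominates. For Gaussian data and weak signals, the lower bound also covers alternatives of every sparsity.

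\item We compute the best direction-averaged efficacy, letting $n\to\infty$ and then $p\to\infty$ (Theorem~\ref{thm:const}). Under the bounded eigenvalue condition of \cite{MC}, no norm beats the Euclidean norm by more than a factor $1+O(1/p)$. With $k\ge2$ equal dominant spikes of size $o(p\lambda_p)$, the best factor tends to $k/(\BE\chi_{k-1})^2$.

\item We show by example that kernels can pass the lower bound (Theorem~\ref{thm:kernel}). Take Gaussian data with $k\le4$ known spikes of size $p$ over a unit bulk, and $n\gg p^{3/8}$. A norm alone needs $n|\mu|^2$ of order $p$, up to logarithms. A norm combined with a polynomial kernel detects local alternatives above $p^{(3+k)/8}$.
\end{itemize}

Section~\ref{sec:euclid} treats the statistic $T$, and Section~\ref{sec:kernel} treats $T_K$. All proofs are in the Appendix. They do not use the limit theorems of \cite{MC}.

\section{The Inner Product Statistic}\label{sec:euclid}

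We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, limits are taken as $n\to\infty$, and $p\ge3$, $\Sigma$, $D$ and the alternative may all depend on $n$.

\paragraph{Formulation}
The observations are
\begin{equation}\label{eq:model}
X_i=\mu+\nu_i^{-1}\Sigma^{1/2}Z_i,\qquad i=1,\dots,n.
\end{equation}
The $Z_i$ are standard Gaussian vectors, and the $\nu_i>0$ share a fixed law with $\BE\nu^4<\infty$. These variables and $\mu$ are all independent. The model includes the Gaussian and all multivariate $t$ distributions. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, and put
\begin{equation}\label{eq:rate}
F_k=\Bigl(\sum_{j\ge k}\lambda_j^2\Bigr)^{1/2},\qquad
\Lambda=\log\bigl(e\min\{n,F_1/F_2\}\bigr),\qquad
r_n=\min\Bigl\{\frac{F_1}{\Lambda^2},\ p\lambda_p\Bigr\}.
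\end{equation}
In particular $F_1=\|\Sigma\|_F$. We test $H_0:\mu=0$ against one of two kinds of random alternative, both with $\BE|\mu|^2=\rho^2$.
\begin{description}
\item[(G)] $\mu\sim N(0,\rho^2I/p)$.
\item[(I)] The noise is Gaussian ($\nu\equiv1$). The law of $\mu$ is arbitrary subject to $\BE\mu\mu^T=\rho^2I/p$ and $\mu^T\Sigma^{-1}\mu\le n^{-\kappa}$ almost surely, for a fixed $\kappa>0$.
\end{description}
For example, (I) covers vectors with any given number of nonzero entries of equal size, with random positions and signs, provided $\rho^2\le\lambda_pn^{-\kappa}$. We write $\BP_0$ for the null law and $\BP_1$ for the alternative law averaged over $\mu$. Power always refers to $\BP_1$.

\paragraph{Calibration}
Fix $\alpha\in(0,1)$. The \emph{oracle test} rejects when $T$ exceeds its null $(1-\alpha)$-quantile. The \emph{randomization test} \cite{WX,MC} uses the statistics $T^s$ computed from $s_1X_1,\dots,s_nX_n$, where $s\in\{\pm1\}^n$. It draws $M\ge1/\alpha$ independent uniform sign vectors $s^{(l)}$ and rejects when
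\[
\hat p=\frac{1+\#\{l:T^{s^{(l)}}\ge T\}}{M+1}\le\alpha .
\]
The number $M$ may depend on $n$. The same definitions apply to $T_K$.

\paragraph{Detection boundary of the best norm}
Our main result is the following lower bound.

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:model}, either (G) or (I), and $n\rho^2=o(r_n)$. Then, for every sequence of nonrandom norms $D$,
\[
\sup_{x\in\BR}\bigl|\BP_1(T>x)-\BP_0(T>x)\bigr|\to0
\qquad\text{and}\qquad
\limsup\BP_1(\hat p\le\alpha)\le\alpha .
\]
\end{Theorem}

The reason is geometric. A norm helps by giving large weights $1/D(X_i)$ to observations whose components along the spikes happen to be small. Convexity limits this effect: weighting a Gaussian law by the reciprocal of a norm removes at most one degree of freedom from any nonnegative quadratic form (Lemma~\ref{lem:tilt}). A second spike therefore survives any choice of norm. The weights may have Cauchy-like tails, so the proof uses anticoncentration in place of a limit distribution.

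\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:model} and (G), with $p\to\infty$ and $F_1=O(\lambda_1+p\lambda_p)$. There are ellipsoidal norms, depending only on $n$ and $\Sigma$, for which both tests have power tending to one whenever $n\rho^2/r_n\to\infty$ and $\rho^2=o(p\lambda_p)$.
\end{Theorem}

The range of $\rho$ in Theorem~\ref{thm:upper} is nonempty, since $r_n\le p\lambda_p$. The condition on $F_1$ holds for correlation matrices whose smallest eigenvalue is bounded away from zero. It also holds when a bounded number of spikes, of any size, lie above a bulk that is bounded above and below.

\begin{Example}[Several spikes]
The spiked autoregressive matrix in the simulations of \cite{MC} has five eigenvalues $p+O(1)$, and the rest lie in $[1/3,3]$. Hence $r_n\asymp F_1\asymp p$. Against (G) or (I), no norm improves on the order that the untransformed statistic already achieves for Gaussian data.
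\end{Example}

\begin{Example}[One spike]
Let $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda\ge\sqrt p$. Then
\[
r_n\asymp\min\bigl\{\lambda/\log^2(e\min\{n,\lambda/\sqrt p\}),\ p\bigr\}.
\]
The first term comes from the reweighting described above. The second does not grow with $\lambda$. It is attained by a norm that mixes the spike with a coordinate of small variance. A shift in that coordinate then moves the mean of $S_i$ along the spike, where $T$ can detect it.
\end{Example}

\paragraph{Exact efficacy}
When the order cannot be improved, one can still ask for the best constant. Fix $p$, $\Sigma$ and $D$, let $\xi\sim N(0,\Sigma)$, and define
\[
A=\BE[\xi\xi^T/D(\xi)]\,\Sigma^{-1},\qquad B=\BE[\xi\xi^T/D(\xi)^2].
\]
The matrix $A$ is the derivative at zero of $\mu\mapsto\BE[(\xi+\mu)/D(\xi+\mu)]$. For $\mu=h/\sqrt n$, the central limit theorem gives
\[
T/n\rightsquigarrow|W+(\BE\nu)Ah|^2-\tr B,\qquad W\sim N(0,B).
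\]
The mean of this limit, divided by its null standard deviation and averaged over the direction of $h$, is proportional to
\[
\eff(D)=\frac{F_1\|A\|_F^2}{p\,\|B\|_F}.
\]
The normalization gives the value one to untransformed Gaussian data. Since the limit law is not normal, this efficacy compares standardized shifts and is not an exact ratio of sample sizes. Below, $\chi_d$ is the length of a standard Gaussian vector in $\BR^d$, and suprema are over all norms.

\begin{Theorem}\label{thm:const}
Let $p\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\lambda_1/\lambda_p=O(1)$, then $\sup_D\eff(D)=1+O(1/p)$ and $\eff(|\cdot|)=1+O(1/p)$.
\item Fix $k\ge2$. If $\lambda_k/\lambda_1\to1$, $F_{k+1}=o(\lambda_1)$ and $\lambda_1=o(p\lambda_p)$, then
\[
\sup_D\eff(D)\to\frac{k}{(\BE\chi_{k-1})^2},\qquad \eff(|\cdot|)\to1 .
\]
\end{enumerate}
\end{Theorem}

For $k=2,3,4,5$, the limit in (ii) equals $\pi$, $6/\pi$, $\pi/2$ and $40/(9\pi)$, respectively.

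\section{Polynomial kernels applied to the generalized sign}\label{sec:kernel}

The second proposal of \cite{MC} is a polynomial kernel, possibly of high degree. We now show that it can achieve rates that are out of reach for every norm alone. Let
\[
\Sigma=\operatorname{diag}(\lambda I_k,I_{p-k}),\qquad\lambda\ge\sqrt p,
\]
with $k\ge1$ fixed, and split $x=(x',x'')\in\BR^k\times\BR^{p-k}$. Let $b$ be the largest odd integer not exceeding $\lambda/\sqrt p$, and take
\begin{equation}\label{eq:kernel}
D(x)=\max\bigl\{|x'|,\ \sqrt{\lambda/p}\,|x''|\bigr\},\qquad K(x,y)=(x^Ty)^b .
\end{equation}

\begin{Theorem}\label{thm:kernel}
Assume Gaussian noise with this $\Sigma$, the alternative (G), and $p\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\rho^2\le\sqrt p$ and $n\rho^2\,b^{(5-k)/4}/\lambda\to\infty$, then both tests based on $T_K$ and \eqref{eq:kernel} have power tending to one.
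\item If $n\rho^2=o(\sqrt p)$, then every level-$\alpha$ test has power at most $\alpha+o(1)$.
\end{enumerate}
For $k=1$, the rate in (i) is $\lambda/b\asymp\sqrt p$, which is therefore optimal among all tests.
\end{Theorem}

For $k=1$, the unit ball of $D$ is a cylinder, and a positive fraction of the signs fall on its two flat ends. For these signs the spike contributes exactly $\pm1$ to each inner product. Taking the $b$th power leaves that contribution unchanged and multiplies the rest by about $b$.

\begin{Example}[Spikes of size $p$]
Let $\lambda=p$ and $n\gg p^{3/8}$. The boundary for the best norm alone is of order $p/\log^2p$ when $k=1$, and of order $p$ when $k\ge2$. With \eqref{eq:kernel}, the rates for $k=1,2,3,4$ are $p^{1/2}$, $p^{5/8}$, $p^{3/4}$ and $p^{7/8}$.
\end{Example}

\section{Conclusion}

For normal scale mixtures with $\|\Sigma\|_F=O(p\lambda_p)$ and alternatives of random direction, the choice of norm improves the detection rate of the inner product statistic by at most a squared logarithm. Polynomial gains are possible in spiked Gaussian models when the norm and the kernel are chosen together.

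Our constructions use knowledge of $\Sigma$. They measure what the method can achieve and are not adaptive procedures. We have not determined whether Theorem~\ref{thm:lower} is sharp when $F_1\gg\lambda_1+p\lambda_p$, or whether the rates in Theorem~\ref{thm:kernel} are the best possible for polynomial kernels when $k\ge2$. Norms estimated from the data and the two-sample problem also remain to be studied.

\begin{thebibliography}{99}
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{AY} M.~Aoshima and K.~Yata. Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica}, 28:43--62, 2018.
\bibitem{BF} G.~Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In \emph{Foundations of Modern Statistics}. Springer, 2023.
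\bibitem{Bor} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.
\bibitem{CQ} S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835, 2010.
\bibitem{CTV} K.~P. Costello, T.~Tao, and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.}, 135:395--413, 2006.
\bibitem{Ess} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem{Feng} L.~Feng. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
\bibitem{FLM} L.~Feng, B.~Liu, and Y.~Ma. An inverse norm sign test of location parameter for high-dimensional data. \emph{J. Bus. Econom. Statist.}, 39:807--815, 2021.
\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz. Small ball probability estimates in terms of width. \emph{Studia Math.}, 169:305--314, 2005. arXiv:math/0501268.
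\bibitem{MC} S.~Majumdar and S.~Chatterjee. Generalized multivariate signs for nonparametric hypothesis testing in high dimensions. arXiv:2107.01103.
\bibitem{Pin} I.~Pinelis. Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505.
\bibitem{WPL} L.~Wang, B.~Peng, and R.~Li. A high-dimensional nonparametric multivariate test for mean vector. \emph{J. Amer. Statist. Assoc.}, 110:1658--1669, 2015.
\bibitem{PW} P.~Wang. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
\bibitem{WX} R.~Wang and X.~Xu. A feasible high dimensional randomization test for the mean vector. \emph{J. Statist. Plann. Inference}, 199:160--178, 2019.
\bibitem{ZF} P.~Zhao and L.~Feng. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs of theoretical results}

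The class of norms and the conditions (G) and (I) are invariant under rotations, so we take $\Sigma$ diagonal, with eigenvectors $e_1,\dots,e_p$. The constants $c,C>0$ may depend on the law of $\nu$, on $\kappa$ and on $k$, but not on $n,p,\Sigma$ or $D$. Put
\[
N(z)=D(\Sigma^{1/2}z),\qquad\theta=\Sigma^{-1/2}\mu,\qquad t=\rho^2/(p\lambda_p).
\]
Then $\BE\theta\theta^T\preceq tI$, and $S_i=\Sigma^{1/2}Y_i/N(Y_i)$ with $Y_i=Z_i+\nu_i\theta$.

We use the following known facts, in which $Z$ is standard Gaussian and $L$ is a symmetric convex set.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For a centered Gaussian vector $Y$ and any $y$, $\BP(Y+y\in L)\le\BP(Y\in L)$ \cite{And}. Hence a shift cannot increase the mean of a nonnegative nonincreasing function of $N(Y)$.
\item If $\BP(Z\in L)\le1/2$ and $L$ has inradius $\omega$, then for $0\le s\le1$,
\[
\BP(Z\in sL)\le\min\{Cs,(2s)^{\omega^2/4}\}\,\BP(Z\in L).
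\]
See inequality (1) and Theorem 2 in the arXiv version of \cite{LO}.
\item A linear functional $V$ of a log-concave vector satisfies $\BE V^4\le C(\BE V^2)^2$ \cite{Bor}. The $L^2$ norm of a seminorm of $Z$ is at most $C$ times its median.
\item For iid symmetric real variables $V_i$ and $y>0$,
\[
\BP(|V_1+\dots+V_l|\le y)\le Cy\,\bigl(l\,\BE\min\{V_1^2,y^2\}\bigr)^{-1/2}.
\]
This is Esseen's inequality \cite{Ess}. Its usual form has $V_1-V_2$ in place of $V_1$ on the right, and symmetry gives $\BE\min\{(V_1-V_2)^2,y^2\}\ge\frac12\BE\min\{V_1^2,y^2\}$.
\item If $\zeta$ is centered Gaussian with covariance $\preceq tI$ and $g$ is smooth and odd, then $\BE g(\zeta)^2\le t\,\BE|\nabla g(\zeta)|^2$ (Poincar\'e's inequality).
\item For real $h$, $|\BE[Zh(Z)]|^2\le\BE h(Z)^2$ and $\|\BE[(ZZ^T-I)h(Z)]\|_F^2\le2\BE h(Z)^2$ (Bessel's inequality).
\end{enumerate}

\subsection{Weights given by a norm}

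For a truncation level $u\ge0$, define
\[
w(z)=\frac1{\max\{N(z),u\}},\quad f(z)=w(z)\Sigma^{1/2}z,\quad B=\BE f(Z)f(Z)^T,\quad\beta=\|B\|_F.
\]
For $u=0$ this is the matrix $B$ of Section~\ref{sec:euclid}. We abbreviate $w(Z)$ to $w$. Since $p\ge3$, we have $\BE w^2<\infty$.

\begin{Lemma}\label{lem:tilt}
Let $Q=\sum_jq_j(e_j^TZ)^2$ with $q_1\ge\dots\ge q_p\ge0$. For $0<\tau\le2$,
\begin{equation}\label{eq:tilt}
\BE[w^\tau e^{-Q/2}]\le(1+q_1)^{\tau/2}\prod_j(1+q_j)^{-1/2}\;\BE w^\tau .
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
\BE[w^2Q]\ge\Bigl(\sum_jq_j-2q_1\Bigr)\BE w^2,\qquad\lambda_3\,\BE w^2\le3\beta .
\end{equation}
\end{Lemma}

\begin{proof}
The left side of \eqref{eq:tilt} equals $\prod_j(1+q_j)^{-1/2}\,\BE w(Y)^\tau$, where $Y$ has independent $N(0,(1+q_j)^{-1})$ coordinates. In law, $Y$ is $Z/\sqrt{1+q_1}$ plus an independent vector. By (F1) and homogeneity of $N$,
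\[
\BE w(Y)^\tau\le\BE w\bigl(Z/\sqrt{1+q_1}\bigr)^\tau\le(1+q_1)^{\tau/2}\BE w^\tau .
\]
This proves \eqref{eq:tilt}. Take $\tau=2$, replace $q_j$ by $sq_j$, and compare derivatives at $s=0$ to get the first part of \eqref{eq:second}. The choice $q=(1,1,1,0,\dots,0)$ gives $\BE w^2\le\sum_{j\le3}B_{jj}/\lambda_j$, and hence the second part.
\end{proof}

\begin{Lemma}\label{lem:log}
If $N(Z)$ has median one and $0<u\le1$, then
\[
\beta\ge cF_1,\qquad\BE w^2\le C/u,\qquad
(\BE w)^2\le C\log^2\bigl(e\min\{1/u,F_1/F_2\}\bigr)\,\beta/F_1 .
\]
\end{Lemma}

\begin{proof}
We have $w\ge1$ with probability $1/2$. Thus $B_{jj}\ge c\lambda_j$ for every $j$, and $\beta\ge cF_1$. By (F2), $\BP(w>x)\le C/x$ for $x\ge1$. Since $w\le1/u$, integration gives $\BE w^2\le C/u$ and $\BE w\le C\log(e/u)$.

It remains to prove the bound involving $F_1/F_2$. Take $q_j=\min\{\lambda_j,\lambda_2\}^2/F_2^2$ and $\tau=3/2$. Then $q_1=q_2$ and $\sum_{j\ge2}q_j=1$, so the factor in \eqref{eq:tilt} is at most $\prod_{j\ge2}(1+q_j)^{-1/4}\le2^{-1/4}$. Using $1-e^{-Q/2}\le Q^{3/4}$, Jensen's inequality and Cauchy--Schwarz, we get
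\[
(1-2^{-1/4})\,\BE w^{3/2}\le(\BE[w^2Q])^{3/4}
=\Bigl(\sum_j\frac{q_jB_{jj}}{\lambda_j}\Bigr)^{3/4}\le\Bigl(\frac{\sqrt2\,\beta}{F_2}\Bigr)^{3/4}.
\]
With $x=(e+\beta/F_2)^{3/2}$, it follows that
\[
\BE w\le\BE\min\{w,x\}+x^{-1/2}\BE w^{3/2}\le C\log(e+\beta/F_2).
\]
Finally, since $\beta/F_1\ge c$,
\[
\log(e+\beta/F_2)\le\log(eF_1/F_2)+\log(1+\beta/F_1)\le C\sqrt{\beta/F_1}\,\log(eF_1/F_2).\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypothesis says that $nt\to0$ and $n\rho^2\Lambda^2/F_1\to0$. Rescale $D$ so that $N(Z)$ has median one, and let $\Psi$ be the distribution function of $N(Z)$. Fix $\epsilon\in(0,1/2)$. For large $n$, define $u\le u_0\le1$ by
\[
\Psi(u)=\epsilon/n,\qquad\Psi(u_0)=1/(\epsilon^2n).
\]
By (F2), $u\ge c\epsilon/n$ and $u\ge c\epsilon^3u_0$. We use $w,f,B,\beta$ for the level $u$, and $w_0,f_0,B_0$ for the level $u_0$. Since $w_0\ge(u/u_0)w$, we have $\|B_0\|_F\ge c\epsilon^6\beta$.

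We shall show that the null law of $T$ is spread out on the scale $n\beta$, while the alternative moves $T$ by much less.

\smallskip
\emph{Step 1: anticoncentration under the null.}
Fix $x\ne0$, and put $\sigma^2=x^TB_0x$ and $J(s)=\BE[(x^T\Sigma^{1/2}Z)^2;\,N(Z)\le s]$. For $l>0$,
\[
w_0(z)^l=\int_{u_0}^\infty l\,s^{-l-1}\mathbf 1\{N(z)\le s\}\,ds .
\]
Thus $\sigma^2=\int_{u_0}^\infty2s^{-3}J(s)\,ds$. Also $J(s)\le s^2\sigma^2$ for $s\ge u_0$. The law of $Z$ given $N(Z)\le s$ is log-concave, so (F3) gives
\[
\BE(x^Tf_0(Z))^4\le C\int_{u_0}^\infty\frac{J(s)^2}{s^5\Psi(s)}\,ds\le C_1\epsilon^2n\sigma^4
\]
for some $C_1\ge1$. A null sign $S=\Sigma^{1/2}Z/N(Z)$ satisfies $|x^TS|\ge|x^Tf_0(Z)|$. With $y^2=2C_1\epsilon^2n\sigma^2$, we obtain
\[
\BE\min\{(x^TS)^2,y^2\}\ge\sigma^2-\BE(x^Tf_0(Z))^4/y^2\ge\sigma^2/2 .
\]
By (F4), any sum $U$ of at least $n/3$ independent null signs satisfies
\begin{equation}\label{eq:lin}
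\BP\bigl(|x^TU|\le\epsilon\sqrt{n\,x^TB_0x}\bigr)\le C\epsilon .
\end{equation}

Let $V$ be another such sum, independent of $U$, and let $B_0=\sum_jb_jx_jx_j^T$ be a spectral decomposition. Then
\[
V^TB_0V\ge\epsilon^2n\sum_jb_j^2\,\mathbf 1\{|x_j^TV|>\epsilon\sqrt{nb_j}\}.
\]
By \eqref{eq:lin} and Markov's inequality, the right side is at least $\epsilon^2n\|B_0\|_F^2/2$ outside an event of probability $C\epsilon$. Now apply \eqref{eq:lin} conditionally on $V$, with $x=V$. For $\delta=c\epsilon^8$ with $c$ small, this gives
\begin{equation}\label{eq:bil}
\BP(|U^TV|\le2\delta n\beta)\le C\epsilon .
\end{equation}

We pass to $T$ by the decoupling argument of \cite{CTV}. Split the sample into two halves, with sign sums $U$ and $V$. Take an independent copy of each half, with sums $U'$ and $V'$. The four resulting values of $T$ have alternating sum $2(U-U')^T(V-V')$. By two applications of Jensen's inequality, the probability that all four lie in a given interval is at least the fourth power of the probability that $T$ does. By symmetry, $U-U'$ and $V-V'$ are again sums of independent null signs. Hence
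\begin{equation}\label{eq:anti}
\sup_{x\in\BR}\BP_0(|T-x|\le\delta n\beta)\le C\epsilon^{1/4}.
\end{equation}
Also, $T-T^s=4(\sum_{s_i=1}S_i)^T(\sum_{s_i=-1}S_i)$. For a uniform sign vector $s$, both sums have at least $n/3$ terms with probability tending to one. Thus \eqref{eq:bil} gives
\begin{equation}\label{eq:antiflip}
\BP_0(|T-T^s|\le2\delta n\beta)\le C\epsilon+o(1).
\end{equation}

\emph{Step 2: removing the directions in which $N$ varies fastest.}
We construct a nonrandom orthogonal projection $\Pi$, with $I-\Pi$ of bounded rank, such that
\begin{equation}\label{eq:eta}
\BE\eta^2\to0,\qquad\text{where }\eta=N(\Pi\theta)/u .
\end{equation}
We use a greedy selection of Dvoretzky--Rogers type. Set $\Pi_0=I$. For $j\le p$, let $\ell_j$ maximize $|\Pi_{j-1}\ell|$ over the dual unit ball of $N$, and call the maximum $d_j$. Let $\Pi_j$ project onto the orthogonal complement of $\ell_1,\dots,\ell_j$. The $d_j$ are nonincreasing. Given its predecessors, $\ell_j^TZ$ is normal with standard deviation $d_j$. Therefore
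\begin{equation}\label{eq:greedy}
\Psi(x)\le(x/d_j)^j,\qquad N(\Pi_{j-1}z)\le d_j|z|.
\end{equation}

Under (I), take $j=\lceil3/\kappa\rceil$ and $\Pi=\Pi_{j-1}$, or $\Pi=0$ if $p<j$. Then $\eta\le(n/\epsilon)^{1/j}n^{-\kappa/2}\to0$.

Under (G), take $\Pi=\Pi_1$, and let $m_*$ be the median of $N(\Pi Z)$. We claim that $\Psi(x)\le9(x/m_*)^2$ for all $x>0$. If $m_*\le3d_2$, this follows from \eqref{eq:greedy}. Otherwise, the set $\{N\le m_*\}$ has inradius at least $3$ within the range of $\Pi$. Then (F1) and (F2) give $\Psi(x)\le\BP(N(\Pi Z)\le x)\le(2x/m_*)^{9/4}$ for $x\le m_*/2$, and the claim is trivial for larger $x$. Taking $x=u$ yields $m_*^2/u^2\le9n/\epsilon$. By Jensen's inequality and (F3),
\[
\BE\eta^2\le t\,\BE N(\Pi Z)^2/u^2\le Cnt/\epsilon\to0 .
\]

Given $\theta$ and the $\nu_i$, replacing $\theta$ by $\Pi\theta$ changes the law of $(Y_1,\dots,Y_n)$ by at most $|\theta-\Pi\theta|(\sum_i\nu_i^2)^{1/2}$ in total variation. Since $\BE|\theta-\Pi\theta|^2\le Ct$, this bound has mean $O(\sqrt{nt})=o(1)$. We may therefore take the alternative to be $Y_i=Z_i+\zeta_i$, where $\zeta_i=\nu_i\Pi\theta$. We couple it with the null sample $Y_i=Z_i$.

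\smallskip
\emph{Step 3: second moments of the perturbation.}
By (F1), all $2n$ values $N(Z_i)$ and $N(Z_i+\zeta_i)$ exceed $u$ with probability at least $1-2\epsilon$. On this event the two samples of signs are $f(Z_i)$ and $f(Z_i)+\Delta_i$, where $\Delta_i=f(Z_i+\zeta_i)-f(Z_i)$. Drop the index $i$ and put $\tilde\mu=\Sigma^{1/2}\Pi\theta$. Then
\[
\Delta=\Bigl(\frac{w(Z+\zeta)}{w(Z)}-1\Bigr)f(Z)+\nu\,w(Z+\zeta)\,\tilde\mu .
\]
By the triangle inequality for $N$, the bracket is at most $\nu\eta$ in absolute value. Using (F1) for the second term,
\[
\BE[\Delta\Delta^T\mid\theta,\nu]\preceq\nu^2\Gamma,\qquad\Gamma=2\eta^2B+2(\BE w^2)\tilde\mu\tilde\mu^T .
\]
Let $\gamma=\|\Gamma\|_F$. We have $\BE|\tilde\mu|^2\le C(\rho^2+t\lambda_1)=o(F_1/n)$. Lemma~\ref{lem:log} gives $\BE w^2\le Cn/\epsilon$ and $F_1\le C\beta$. Together with \eqref{eq:eta}, these bounds give
\begin{equation}\label{eq:gamma}
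\BE\gamma=o(\beta).
\end{equation}

\emph{Step 4: the mean of the perturbation.}
Define $g(z)=\BE f(Z+z)$ and $a(z)=\BE w(Z+z)$. The functions $g$ and $\nabla a$ are smooth and odd, $a\le\BE w$ by (F1), and
\begin{equation}\label{eq:g}
g(z)=\Sigma^{1/2}\bigl(a(z)z+\nabla a(z)\bigr).
\end{equation}
We claim that, for large $n$,
\begin{equation}\label{eq:claim}
\BE g_j(\zeta)^2\le Ct\beta\quad(j=1,2),\qquad\BE|\nabla a(\zeta)|^2\le Ct\,\BE w^2 .
\end{equation}

Under (G), (F6) and Step 3 give $|\nabla g_j(\zeta)|^2\le2\beta+2\nu^2\gamma$, while (F6) and (F1) give $\|\nabla^2a\|_F^2\le2\BE w^2$. Apply (F5) conditionally on $\nu$, and use \eqref{eq:gamma} and $\BE\nu^4<\infty$. This proves \eqref{eq:claim}.

Under (I), we have $|\zeta|\le1$ and $\BE\zeta\zeta^T\preceq tI$. For square-integrable $h$, the Hermite expansion reads
\[
\bar h(z):=\BE h(Z+z)=\sum_{l\ge0}\frac{\langle h_l,z^{\otimes l}\rangle}{l!},\qquad\sum_{l\ge0}\frac{\|h_l\|_F^2}{l!}=\BE h(Z)^2,
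\]
where the $h_l$ are symmetric tensors. Contracting one index of $h_l$ with $\zeta$ gives a tensor of mean squared norm at most $t\|h_l\|_F^2$. Further contractions do not increase the norm. Since $\sum_ll^2/l!<\infty$, the Minkowski and Cauchy--Schwarz inequalities give
\[
\BE|\bar h(\zeta)-\bar h(0)|^2+\BE|\nabla\bar h(\zeta)-\nabla\bar h(0)|^2\le Ct\,\BE h(Z)^2 .
\]
The choices $h=e_j^Tf$ and $h=w$ prove \eqref{eq:claim}.

Let $m=\BE[\Delta\mid\theta]=\BE[g(\zeta)\mid\theta]$. Bound its first two coordinates directly by \eqref{eq:claim}, and the rest through \eqref{eq:g}. Since $\BE\sum_{j\ge3}\tilde\mu_j^2\le C(\rho^2+t\lambda_3)$,
\[
\BE|m|^2\le C\bigl(t\beta+\rho^2(\BE w)^2+t\lambda_3\BE w^2\bigr).
\]
By \eqref{eq:second}, Lemma~\ref{lem:log} and $1/u\le Cn/\epsilon$, there is a constant $C_\epsilon$ with
\begin{equation}\label{eq:mean}
n\,\BE|m|^2\le C_\epsilon\,\beta\,(nt+n\rho^2\Lambda^2/F_1)=o(\beta).
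\end{equation}

\emph{Step 5: comparison of the tests.}
On the event of Step 3, the alternative and null values of $T^s$ differ by
\[
R^s=\sum_{i\ne j}s_is_j\,(2f(Z_i)+\Delta_i)^T\Delta_j .
\]
Given $\theta$, the pairs $(f(Z_i),\Delta_i)$ are iid with mean $(0,m)$. Center the $\Delta_i$ and bound the degenerate, linear and constant parts separately. For every fixed $s$, this gives
\[
\BE[(R^s)^2\mid\theta]\le C\bigl(n^2(\beta+\gamma)\gamma+n^3(\beta+\gamma)|m|^2+n^4|m|^4\bigr).
\]
By \eqref{eq:gamma} and \eqref{eq:mean}, the right side is $o_P(n^2\beta^2)$. Hence, uniformly in $s$, the two values of $T^s$ differ by more than $\delta n\beta$ with probability at most $2\epsilon+o(1)$.

With \eqref{eq:anti}, this bounds the supremum in the theorem by $C\epsilon^{1/4}+o(1)$. With \eqref{eq:antiflip}, it shows that the two $p$-values, computed from the same sign vectors, have mean absolute difference at most $C\epsilon+o(1)$. The null $p$-value is valid by symmetry, so Markov's inequality gives $\BP_1(\hat p\le\alpha)\le\alpha+C\sqrt\epsilon+o(1)$. Letting $\epsilon\to0$ completes the proof.
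\end{proof}

\subsection{Attaining the boundary}

\begin{Lemma}\label{lem:cons}
Consider the statistic $\sum_{i\ne j}\phi(X_i)^T\phi(X_j)$ for an odd, square-integrable map $\phi$. Given $\mu$, put
\[
m_\mu=\BE_\mu\phi(X_1),\qquad
\beta_\mu^2=\|\BE_\mu\phi(X_1)\phi(X_1)^T\|_F^2=\BE_\mu\bigl(\phi(X_1)^T\phi(X_2)\bigr)^2 .
\]
If $n|m_\mu|^2/(\beta_\mu+\beta_0)\to\infty$ in probability, then the oracle and randomization tests have power tending to one.
\end{Lemma}

\begin{proof}
Given $\mu$, the statistic has mean $n(n-1)|m_\mu|^2$ and variance at most $4n^3|m_\mu|^2\beta_\mu+2n^2\beta_\mu^2$. It therefore exceeds $n^2|m_\mu|^2/2$ with probability tending to one. The null quantile is at most $n\beta_0\sqrt{2/\alpha}$, which settles the oracle test. A randomly flipped statistic has second moment at most $2n^2\beta_\mu^2$. So the count in $\hat p$ has mean $o(M)$, and it is below $\lfloor\alpha(M+1)\rfloor\ge\alpha M/2$ with probability tending to one.
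\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $N(z)^2=(v^Tz)^2+u^2|z|^2/p$, with $v$ and $u$ chosen according to two cases. We may treat the cases separately along subsequences.
\begin{description}
\item[Case A:] $\min\{F_1/\Lambda^2,\lambda_1\}\le p\lambda_p$. Then $F_1/\Lambda^2=O(r_n)$. Take $v=e_1$ and $u^{-2}=\min\{F_1/F_2,\sqrt n\}$, so that $\log(e/u)\ge\Lambda/4$.
\item[Case B:] otherwise. Then $r_n=p\lambda_p$ and $F_1=O(\lambda_1)$. Take $v=(e_1+e_p)/\sqrt2$ and $u=1$.
\end{description}
We apply Lemma~\ref{lem:cons} with $\phi(X)=S=\Sigma^{1/2}Y/N(Y)$.

By (F1), $\BE_\mu N(Y)^{-4}\le u^{-4}p^2\,\BE|Z|^{-4}\le Cu^{-4}$ for $p\ge5$. Cauchy--Schwarz then gives
\[
\BE_\mu(x^TS)^2\le Cu^{-2}\bigl(x^T\Sigma x+(x^T\mu)^2\bigr).
\]
In Case A we use this for $x\perp e_1$, together with $(e_1^TS)^2\le\lambda_1$. In both cases,
\begin{equation}\label{eq:betamu}
\beta_\mu+\beta_0\le C(F_1+\sqrt n\,|\mu|^2).
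\end{equation}

Split $\theta=\theta_\parallel+\theta_\perp$ into its parts parallel and orthogonal to $v$. By the symmetries of $N$,
\[
m_\mu=\Sigma^{1/2}(A_\parallel\theta_\parallel+A_\perp\theta_\perp)
\]
for scalars $A_\parallel,A_\perp$ depending on $\theta$. For either part $\theta_\bullet$, let $h=\theta_\bullet/|\theta_\bullet|$ and $W_r=Z+\nu(\theta-r\theta_\bullet)$. By reflection, $h^TW_1/N(W_1)$ has mean zero. Differentiating in $r$ gives
\begin{equation}\label{eq:A}
A_\bullet=\int_0^1\BE_\mu\Bigl[\frac{\nu}{N(W_r)}\Bigl(1-c_\bullet\frac{(h^TW_r)^2}{N(W_r)^2}\Bigr)\Bigr]dr,
\qquad c_\parallel=1+\frac{u^2}p,\quad c_\perp=\frac{u^2}p .
\end{equation}
The inner bracket lies in $[0,1]$.

Since $t\to0$, we may restrict to $\theta$ with $|\theta_\parallel|+|\theta|^2/p\le t^{1/4}$, an event of probability tending to one. Uniformly in such $\theta$ and in $r$, we have $v^T(W_r-Z)\to0$, $|W_r|^2/p\to1$ and $(h^TW_r)^2/p\to0$ in probability.

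To bound $A_\perp$, restrict \eqref{eq:A} to the event on which $1/C\le\nu\le C$, $(h^TW_r)^2\le p/4$, and the part of $W_r$ orthogonal to $v$ has squared length in $[p/2,2p]$. This event is independent of $v^TZ$ and has probability at least $1/2$ for large $n$. On it, the bracket is at least $1/2$ and $N(W_r)^2\le2(v^TW_r)^2+2u^2$. The conditional density of $v^TW_r$ is bounded below on $[0,1]$. Hence
\[
A_\perp\ge c\int_0^1(x^2+u^2)^{-1/2}dx\ge c\log(e/u).
\]
For $2\le j\le p-1$, the $j$th coordinate of $m_\mu$ is $A_\perp\mu_j$. So, with probability tending to one,
\[
|m_\mu|^2\ge c\rho^2\log^2(e/u),\qquad|\mu|^2\le2\rho^2 .
\]
Thus $n|m_\mu|^2$ dominates the second term of \eqref{eq:betamu} in both cases, and the first term in Case A.

In Case B, the integrands in \eqref{eq:A} are bounded in $L^2$. With $G$ a standard normal variable, we obtain
\[
A_\perp\to\BE\nu\;\BE(1+G^2)^{-1/2},\qquad A_\parallel\to\BE\nu\;\BE(1+G^2)^{-3/2}.
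\]
These limits differ, and
\[
2\,e_1^Tm_\mu/\sqrt{\lambda_1}=(A_\parallel+A_\perp)\theta_1-(A_\perp-A_\parallel)\theta_p .
\]
The coordinates $\theta_1,\theta_p$ are independent centered normals, with variances at most $t$ and equal to $t$, respectively. So $e_1^Tm_\mu/\sqrt{\lambda_1t}$ is, up to $o_P(1)$, a normal variable whose variance is bounded below. Since $nt\to\infty$ and $F_1=O(\lambda_1)$, it follows that $n|m_\mu|^2/F_1\to\infty$ in probability.
\end{proof}

\subsection{Exact efficacy}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Use the truncation level zero, and put $a=\BE w$ and $H=\BE[w(ZZ^T-I)]$. Then $A=aI+\Sigma^{1/2}H\Sigma^{-1/2}$, and $\|H\|_F^2\le2\BE w^2$ by (F6). Polar coordinates give $\BE[w|Z|^2]=(p-1)a$. Hence $\tr H=-a$ and $\tr A=(p-1)a$, so
\begin{equation}\label{eq:Afro}
(p-1)^2a^2/p\le\|A\|_F^2\le pa^2+2(\lambda_1/\lambda_p)\BE w^2 .
\end{equation}
By (F6), each row of $A$ has squared length at most $\beta/\lambda_p$. Using this for the first two rows and \eqref{eq:second} for the others, we also get
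\begin{equation}\label{eq:Afro2}
\|A\|_F\le\sqrt{2\beta/\lambda_p}+\sqrt p\,a+\sqrt{2\lambda_3\BE w^2/\lambda_p}\le\sqrt p\,a+C\sqrt{\beta/\lambda_p}.
\end{equation}

We first treat the Euclidean norm. In both (i) and (ii), $\lambda_1=o(\tr\Sigma)$. Jensen's inequality and \eqref{eq:second} with $q_j=\lambda_j$ give
\[
1/\tr\Sigma\le a^2\le\BE w^2\le1/(\tr\Sigma-2\lambda_1).
\]
The matrix $B$ is diagonal. Cauchy--Schwarz gives $B_{jj}\ge\lambda_j/(\tr\Sigma+2\lambda_j)$. Since $w^2$ decreases in $(e_j^TZ)^2$, we also have $B_{jj}\le\lambda_j\BE w^2$. For this norm, therefore,
\begin{equation}\label{eq:l2}
a^2F_1/\beta=1+O(\lambda_1/\tr\Sigma).
\end{equation}

(i) For any norm, \eqref{eq:second} with $q_j=\lambda_j^2$ gives $F_1\beta\ge\sum_j\lambda_jB_{jj}\ge(F_1^2-2\lambda_1^2)\BE w^2$. By \eqref{eq:Afro}, for large $p$,
\[
\eff(D)\le\frac{1+2\lambda_1/(p\lambda_p)}{1-2\lambda_1^2/F_1^2}=1+O(1/p).
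\]
The matching lower bound for the Euclidean norm follows from \eqref{eq:Afro} and \eqref{eq:l2}.

(ii) Here $F_1\sim\sqrt k\,\lambda_1=o(p\lambda_p)$. By \eqref{eq:Afro} and \eqref{eq:Afro2}, uniformly over norms,
\[
\sqrt{\eff(D)}=(1+o(1))\,a\sqrt{F_1/\beta}+o(1).
\]
With \eqref{eq:l2}, this proves the assertion about the Euclidean norm.

Let $R$ be the length of the first $k$ coordinates of $Z$. By \eqref{eq:tilt} with $\tau=1$, for every $s>0$,
\[
\BE[we^{-sR^2/2}]\le(1+s)^{-(k-1)/2}a=a\,\BE e^{-s\chi_{k-1}^2/2}.
\]
Since $x=(2\pi)^{-1/2}\int_0^\infty(1-e^{-sx^2/2})s^{-3/2}ds$ for $x\ge0$, it follows that $\BE[wR]\ge a\,\BE\chi_{k-1}$. Consequently,
\[
a^2(\BE\chi_{k-1})^2\le\BE[w^2R^2]=\sum_{j\le k}B_{jj}/\lambda_j\le\sqrt k\,\beta/\lambda_k,
\]
which proves the upper bound on $\sup_D\eff(D)$.

For the lower bound, take $N(z)^2=\sum_{j\le k}z_j^2+\varepsilon|z|^2/p$ with $\varepsilon=(F_{k+1}/\lambda_1)^{1/2}\to0$. Then $B$ is diagonal, $B_{jj}\le\lambda_j/k$ for $j\le k$, and $B_{jj}\le\lambda_j/\varepsilon$ for $j>k$. Hence $\beta\le(1+o(1))\lambda_1/\sqrt k$. By Fatou's lemma, $\liminf a\ge\BE[1/\chi_k]=1/\BE\chi_{k-1}$. So $\liminf a^2F_1/\beta\ge k/(\BE\chi_{k-1})^2$.
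\end{proof}

\subsection{The kernel construction}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
(i) We apply Lemma~\ref{lem:cons} to the odd map $\phi(X)=S^{\otimes b}$. With probability tending to one,
\[
\max_j|\mu_j|\le1,\qquad\rho^2/2\le|\mu''|^2\le2\sqrt p .
\]
Fix such a $\mu$. The direction $\omega=X'/|X'|$ then has a density between $c$ and $C$ relative to the uniform law on the unit sphere of $\BR^k$. Let $U$ be the cosine of the angle between $X_1'$ and $X_2'$, and $V$ that between $X_1''$ and $X_2''$. These two variables are independent. For $k=1$ we have $|U|=1$. For $k\ge2$, the density of $U$ is comparable to $(1-x^2)^{(k-3)/2}$. Since $b-1$ is even, in either case
\begin{equation}\label{eq:cap}
\BE_\mu U^{b-1}\ge cb^{-(k-1)/2},\qquad\BE_\mu e^{-2b(1-|U|)}\le Cb^{-(k-1)/2}.
\end{equation}

We first bound $\beta_\mu$. Since $|S'|\le1$ and $|S''|^2\le p/\lambda$, we have $|S_1^TS_2|\le|U|+(p/\lambda)|V|$. Using $x\le e^{x-1}$ and $b\le\lambda/\sqrt p$,
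\[
\beta_\mu^2\le\BE_\mu e^{-2b(1-|U|)}\;\BE_\mu e^{2\sqrt p|V|}.
\]
The last factor is bounded. Indeed, the event $\min\{|X_1''|^2,|X_2''|^2\}\le p/2$ contributes at most $2e^{2\sqrt p-cp}$. Off this event, $2\sqrt p|V|\le4|\langle X_1'',X_2''\rangle|/\sqrt p$, and
\[
\BE_\mu e^{s\langle X_1'',X_2''\rangle}=(1-s^2)^{-(p-k)/2}\exp\Bigl(\frac{s|\mu''|^2}{1-s}\Bigr)\le C
\qquad\text{for }s=\pm4/\sqrt p
\]
and large $p$. The same bounds hold at $\mu=0$, so $\beta_\mu+\beta_0\le Cb^{-(k-1)/4}$.

Next, expand $|m_\mu|^2=\BE_\mu(\langle S_1',S_2'\rangle+\langle S_1'',S_2''\rangle)^b$ binomially. Every term is the mean of a positive semidefinite kernel, and so is nonnegative. Keeping only the term linear in $\langle S_1'',S_2''\rangle$ gives
\[
|m_\mu|^2\ge b\sum_{j>k}\BE_\mu\bigl[U^{b-1}\psi_j(\omega_1)\psi_j(\omega_2)\bigr],\qquad
\psi_j(\omega)=\BE_\mu\Bigl[\frac{|S'|^{b-1}\,x_j}{D(X)}\Bigm|\omega\Bigr],
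\]
where $x_j=e_j^TX$. Both $|S'|$ and $D(X)$ are even in $x_j$. We may therefore replace the factor $x_j$ by its conditional mean given $|x_j|$. This mean is $x_j\tanh(\mu_jx_j)$, which has the sign of $\mu_j$.

Given $\omega$, the event
\[
2\sqrt\lambda\le|X'|\le3\sqrt\lambda,\qquad|X''|\le2\sqrt p,\qquad|x_j|\ge1
\]
has probability at least $c$. On it, $D(X)=|X'|$ and $|S'|=1$. Hence $\psi_j(\omega)/\mu_j\ge c/\sqrt\lambda$ for all $\omega$. By \eqref{eq:cap}, $|m_\mu|^2\ge c\,b^{1-(k-1)/2}\rho^2/\lambda$, and so
\[
\frac{n|m_\mu|^2}{\beta_\mu+\beta_0}\ge c\,\frac{n\rho^2\,b^{(5-k)/4}}{\lambda}\to\infty .
\]

(ii) This is the standard Gaussian mixture bound. The statistic $n^{-1/2}\sum_iX_i$ is sufficient. Its law is $N(0,\Sigma)$ under $\BP_0$ and $N(0,\Sigma+n\rho^2I/p)$ under $\BP_1$. The Kullback--Leibler divergence of the second law from the first is at most
\[
\frac14\sum_j\Bigl(\frac{n\rho^2}{p\lambda_j}\Bigr)^2\le\frac{(n\rho^2)^2}{4p}\to0 .
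\]
Pinsker's inequality completes the proof.
\end{proof}

\end{document}
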